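# A Short Proof and a Correction of the Deviation Bound for Clustering Incomplete Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiding some edges of a graph may change its optimal normalized cut. Lan, Yang, Li, Luo and Huan stated a bound on this change, assuming that the spectral relaxation is exact on both graphs. We revisit their bound under the same assumption and report two findings. Let $k$ be the number of clusters and $\kappa$ the ratio of the largest degree to the smallest. First, the bound is false as stated: it has a counterexample for every $k$ and $\kappa$ with $k>\kappa+1$. Second, it is true whenever $k\le\kappa+1$, and it becomes true for every $k$ when its leading factor $\kappa$ is replaced by $\max\{\kappa,k-1\}$. The proof takes three short steps and uses no outside result except the spectral theorem.

## 1 Introduction

A social network is rarely observed in full, so it is natural to ask how much its clusters depend on the missing edges. In a study of social circles in ego networks, Lan et al. [5] compared the optimal normalized cut $\mathcal V$ of a graph with the optimal normalized cut $\tilde{\mathcal V}$ of an incomplete observation. Their main theoretical result [5, Proposition 1] assumes that both spectral relaxations are exact, and states that

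$$
d(\mathcal V,\tilde{\mathcal V})\le \frac{\sigma_1}{\sigma_n}\left(\frac{\tilde\sigma_1}{\sigma_n}+\frac{2\min\{\sqrt k\|\Delta\|_2,\|\Delta\|_F\}}{\lambda_k-\lambda_{k+1}}\right). \tag{1}
$$

Here $\sigma_1$ and $\sigma_n$ are the largest and smallest degrees, $\tilde\sigma_1$ measures the loss of degree, $\Delta$ is the change of the Laplacian, and $\lambda_k-\lambda_{k+1}$ is its eigen-gap. Section 2 gives the definitions.

The argument in [5] passes through an intermediate subspace. It combines a comparison inequality of Bach and Jordan [1], a perturbation theorem of Yu, Wang and Samworth [10], and a sequence of estimates in the Loewner order. This paper looks for a simpler route. It turns out that no route reaches (1) in its stated generality, because (1) is false.

Our contributions, all under the exactness assumption, are the following. We give a short proof of (1) with $\sigma_1/\sigma_n$ in front replaced by $\max\{\sigma_1/\sigma_n,k-1\}$. We thereby obtain (1) itself, with its original constants, whenever $k\le\sigma_1/\sigma_n+1$. We show that (1) has a counterexample for every other pair of values of $k$ and $\sigma_1/\sigma_n$, and that the corrected factor is the best possible for those pairs. The simplification comes from one observation: truncating a vector that is constant on clusters leaves it constant on clusters.

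Section 2 fixes the setting. Section 3 states and proves the bound, and Section 4 gives the counterexamples. Related work, discussions and the conclusion follow in Sections 5 to 7.

## 2 Notations and Problem Settings

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. All projections are orthogonal.

A graph on $n$ nodes is a symmetric nonnegative matrix $K$. Its diagonal degree matrix $D$ has entries $D_{xx}=\sum_yK_{xy}$, the largest being $\sigma_1$ and the smallest $\sigma_n$. Its Laplacian $L=D^{-1/2}KD^{-1/2}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Fix $1\le k<n$, and let $P$ be the projection onto the span of $u_1,\dots,u_k$.

An incomplete observation $\tilde K$ is obtained by setting a symmetric set of entries of $K$ to zero. The symbols $\tilde D,\tilde L,\tilde\lambda_i,\tilde u_i,\tilde P$ refer to $\tilde K$. Put $\Delta=L-\tilde L$, and let $\tilde\sigma_1$ be the largest diagonal entry of $D-(D\tilde D)^{1/2}$. So that (1) is defined, we require that all degrees of $\tilde K$ are positive and that $\lambda_k>\lambda_{k+1}$.

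A partition into $k$ nonempty clusters is identified with its indicator matrix $\mathcal V\in\{0,1\}^{n\times k}$. The range of $\mathcal V$ consists of the vectors that are constant on each cluster. Let $Q$ and $\tilde Q$ be the projections onto the ranges of $\mathcal V$ and $\tilde{\mathcal V}$. The deviation used in [1, 5] is

$$
d=d(\mathcal V,\tilde{\mathcal V})=\tfrac12\|Q-\tilde Q\|_F^2=k-\operatorname{tr}(Q\tilde Q).
$$

Since $Q\tilde Q$ fixes the all-ones vector, $\operatorname{tr}(Q\tilde Q)=\|Q\tilde Q\|_F^2\ge1$. Hence $d\le k-1$.

**Free-Approximation Assumption** [5, Sections 4.2.1 and 4.2.2]. The range of $P$ is the range of $D^{1/2}\mathcal V$, and the range of $\tilde P$ is the range of $\tilde D^{1/2}\tilde{\mathcal V}$.

An *instance* is a choice of $K,\tilde K,\mathcal V,\tilde{\mathcal V}$ that meets all these requirements. We use the abbreviations

$$
\kappa=\frac{\sigma_1}{\sigma_n},\qquad
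\eta=\frac{\tilde\sigma_1}{\sigma_n},\qquad
\varepsilon=\frac{2\min\{\sqrt k\|\Delta\|_2,\|\Delta\|_F\}}{\lambda_k-\lambda_{k+1}},\qquad
\rho=\min_x\sqrt{\frac{\tilde D_{xx}}{D_{xx}}}\in(0,1].
$$

Thus (1) reads $d\le\kappa(\eta+\varepsilon)$.

## 3 Clustering on an Incomplete Graph

### 3.1 A Corrected Bound and its Implications

**Proposition 1.** *Under the free-approximation assumption,*

$$
d\le\frac{\kappa\,\varepsilon^2}{\rho^2} \tag{2}
$$

*and*

$$
d\le\max\{\kappa,k-1\}\,(\eta+\varepsilon). \tag{3}
$$

*Moreover, (1) holds if $k\le\kappa+1$ or if $\eta+\varepsilon\le1$.*

We note three implications. First, (1) is always valid for two clusters. It is also valid for any number of clusters when its right-hand side is at most $\kappa$.

Second, for a fixed graph the deviation bound still tends to zero as the observation becomes complete, which is the main qualitative message of [5].

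Third, (2) has no additive term for the loss of degree. That loss enters only through $\rho^2$, the smallest fraction of its degree that any node retains.

### 3.2 Proof of Proposition 1

**Notations.** Let $s=\|P-\tilde P\|_F/\sqrt2$. For any orthonormal basis $z_1,\dots,z_k$ of the range of $\tilde P$,

$$
s^2=k-\operatorname{tr}(P\tilde P)=\sum_{j\le k}\|(I-P)z_j\|^2. \tag{4}
$$

The same identity holds with $d,Q,\tilde Q$ in place of $s^2,P,\tilde P$.

**Proof Sketch.** A truncation bounds $d$ in terms of $s$. The eigenvalue equation bounds $s$ by $\varepsilon$. Together they give (2), and (3) follows by splitting $d$ into $(1-\rho)d$ and $\rho d$.

**Step 1: show $\rho^2d\le\kappa s^2$.** Let $b$ be the indicator vector of a cluster of $\tilde{\mathcal V}$. Put $z=\tilde D^{1/2}b$ and $y=D^{-1/2}z$. By the assumption, $Pz=D^{1/2}f$ for some $f$ in the range of $\mathcal V$.

Apply the map $t\mapsto\min\{t,\rho\}$ to every coordinate. It sends $y$ to $\rho b$, because $y$ is at least $\rho$ on the cluster and zero elsewhere. It sends $f$ to a vector $g$ that is still in the range of $\mathcal V$. Since the map does not increase distances,

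$$
\|(I-P)z\|^2=\|D^{1/2}(y-f)\|^2\ge\sigma_n\|\rho b-g\|^2\ge\sigma_n\rho^2\|(I-Q)b\|^2 .
$$

Also $\|z\|^2\le\sigma_1\|b\|^2$, so

$$
\frac{\|(I-P)z\|^2}{\|z\|^2}\ge\frac{\rho^2}{\kappa}\cdot\frac{\|(I-Q)b\|^2}{\|b\|^2}.
$$

As the cluster varies, the vectors $z/\|z\|$ and $b/\|b\|$ form orthonormal bases of the ranges of $\tilde P$ and $\tilde Q$. Summing and using (4) gives $s^2\ge\rho^2d/\kappa$.

**Step 2: show $s\le\varepsilon$.** Let $M=\min\{\sqrt k\|\Delta\|_2,\|\Delta\|_F\}$. We have $u_i^T\Delta\tilde u_j=(\lambda_i-\tilde\lambda_j)\,u_i^T\tilde u_j$, and (4) gives $s^2=\sum_{j\le k<i}(u_i^T\tilde u_j)^2$. If $\tilde\lambda_k\ge\lambda_{k+1}$, it follows that

$$
(\tilde\lambda_k-\lambda_{k+1})^2s^2\le\sum_{j\le k<i}(u_i^T\Delta\tilde u_j)^2\le\sum_{j\le k}\|\Delta\tilde u_j\|^2\le M^2 .
$$

Hence $(\tilde\lambda_k-\lambda_{k+1})s\le M$, an inequality that is trivial if $\tilde\lambda_k<\lambda_{k+1}$. Exchanging $L$ and $\tilde L$ gives $(\lambda_k-\tilde\lambda_{k+1})s\le M$. Adding the two and using $\tilde\lambda_k\ge\tilde\lambda_{k+1}$, we obtain $(\lambda_k-\lambda_{k+1})s\le2M$.

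**Step 3: combine.** Steps 1 and 2 give $\rho\sqrt{d/\kappa}\le\varepsilon$, which is (2). At a node $x$ that attains $\rho$, we have $(1-\rho)D_{xx}\le\tilde\sigma_1$. Therefore $1-\rho\le\eta$.

Let $c=\max\{\kappa,d\}$. Then $d/c\le1$ and $d/c\le\sqrt{d/\kappa}$, so

$$
\frac dc=(1-\rho)\frac dc+\rho\,\frac dc\le\eta+\varepsilon .
$$

Since $d\le k-1$, this proves (3), which coincides with (1) when $k\le\kappa+1$. Finally, if $\eta+\varepsilon\le1$, then $\varepsilon\le\rho$, and (2) gives $d\le\kappa$. In that case $c=\kappa$, and we again obtain (1). ∎

## 4 Counterexamples

This section shows that the correction is necessary. Nothing in it is used in the proof above.

We first check that the partitions in our examples will be the optimal normalized cuts, as [5] requires. The normalized cut of a partition $\mathcal W$ equals $k-\operatorname{tr}(L\Pi)$, where $\Pi$ projects onto the range of $D^{1/2}\mathcal W$. Now $\operatorname{tr}(L\Pi)=\sum_i\lambda_i\|\Pi u_i\|^2$, and the weights $\|\Pi u_i\|^2$ lie in $[0,1]$ and sum to $k$. So when the $k$th eigen-gap is positive, a partition with $\Pi=P$ is the unique optimal normalized cut. Both graphs have a positive gap in each example below.

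### 4.1 Sharpness of the Factor $k-1$

**Proposition 2.** *Fix $k\ge2$, $\kappa\ge1$ and $0<\theta<k-1$. There is an instance with $k$ clusters and degree ratio $\kappa$, in which $\mathcal V$ and $\tilde{\mathcal V}$ are the unique optimal normalized cuts, such that $d>\theta(\eta+\varepsilon)$.*

Taking $\theta=\kappa$ refutes (1) whenever $k>\kappa+1$. Together with Proposition 1, this shows that (1) holds for all instances with given $k$ and $\kappa$ if and only if $k\le\kappa+1$.

*Proof.* Put $q=k-1$. Choose integers $m\ge1$ and $N>qm$, and a small $w>0$. The nodes are a set $A$ of size $N$ together with $h_1,\dots,h_q$. For all $x,y\in A$ and $j\le q$, set

$$
K_{xy}=1/N,\qquad K_{xh_j}=K_{h_jx}=w,\qquad K_{h_jh_j}=\kappa(1+qw)-Nw .
$$

All other entries are zero. The degrees are $1+qw$ on $A$ and $\kappa(1+qw)$ at each $h_j$, so their ratio is $\kappa$. Let $\mathcal V$ have the clusters $A,\{h_1\},\dots,\{h_q\}$.

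Choose disjoint sets $S_1,\dots,S_q\subset A$ of size $m$. Let $\tilde{\mathcal V}$ have the clusters $B_0=A\setminus\bigcup_jS_j$ and $B_j=S_j\cup\{h_j\}$ for $1\le j\le q$. We observe only the entries within $B_0$, the entries between $h_j$ and $S_j$, and the diagonal entries at the $h_j$.

**The limits.** Let $a$ and $\tilde a$ be the unit vectors proportional to the indicators of $A$ and $B_0$. Let $H$ be the projection onto the coordinates $h_1,\dots,h_q$. An entry of $\tilde L$ between $h_j$ and $S_j$ equals $(w/\tilde D_{h_jh_j})^{1/2}$. Hence, as $w\to0$ with $m,N$ fixed,

$$
L\to aa^T+H,\qquad \tilde L\to\tilde a\tilde a^T+H,\qquad \|\Delta\|_F^2\to2-2(a^T\tilde a)^2=\frac{2qm}N .
$$

**The assumption.** Both $K$ and $D$ are constant on the blocks defined by $\mathcal V$. So the range of $L$ lies in the range of $D^{1/2}\mathcal V$, which has dimension $k$. The limit of $L$ is a projection of rank $k$. Thus, for small $w$, $L$ has $k$ eigenvalues close to $1$ and all others equal to $0$. The assumption therefore holds for $K$, and $\lambda_k-\lambda_{k+1}\to1$.

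The connected components of $\tilde K$ are $B_0,\dots,B_q$. Consequently the top eigenvalue $1$ of $\tilde L$ has multiplicity exactly $k$, and its eigenspace is the range of $\tilde D^{1/2}\tilde{\mathcal V}$ (see, e.g., [8]). So the assumption also holds for $\tilde K$.

**The two sides.** The diagonal entries of $D-(D\tilde D)^{1/2}$ are at most $\sigma_n$ on $A$, and they tend to $0$ at each $h_j$. Thus $\eta\le1$ for small $w$, and

$$
\limsup_{w\to0}\,(\eta+\varepsilon)\le1+2\sqrt{2qm/N}.
$$

On the other side, $\operatorname{tr}(Q\tilde Q)$ is the sum of $|X\cap Y|^2/(|X||Y|)$ over the clusters $X$ of $\mathcal V$ and $Y$ of $\tilde{\mathcal V}$. This gives

$$
d=k-\frac{N-qm}N-\frac{qm^2}{N(m+1)}-\frac q{m+1}=\frac{qm}{m+1}\Big(1+\frac1N\Big).
$$

Choose $m$ with $qm/(m+1)>\theta$, then take $N$ large, and then take $w$ small. ∎

For a concrete case, take $k=3$, $\kappa=1$, $m=4$ and $N=400$. Then $d=1.604$, while the right-hand side of (1) is below $1.41$ for small $w$.

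### 4.2 Failure with Almost No Loss of Degree

In the previous example some nodes lose nearly all their degree, including their self-similarity. For $k\ge6$, the bound (1) fails even without these features.

Take the nodes of a $k\times k$ grid and let $0<w<1$. Give each node self-similarity $1$. Give two distinct nodes similarity $w$ if they share a row, $w^2$ if they share a column, and $0$ otherwise. Hide the entries equal to $w$. Both graphs are regular, with degrees $\delta=1+(k-1)(w+w^2)$ and $\tilde\delta=1+(k-1)w^2$.

Let $R$ and $C$ be the projections onto the vectors that are constant on rows and on columns, respectively. They commute, their product has rank one, and

$$
L=I-\frac{kw}\delta(I-R)-\frac{kw^2}\delta(I-C),\qquad \tilde L=I-\frac{kw^2}{\tilde\delta}(I-C).
$$

Hence $P=R$, $\tilde P=C$ and $\lambda_k-\lambda_{k+1}=k(w-w^2)/\delta$. The assumption holds with the rows as $\mathcal V$ and the columns as $\tilde{\mathcal V}$, and $d=k-1$.

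As $w\to0$, we have $\Delta=-kw(I-R)+O(w^2)$. So $\varepsilon\to2\sqrt k$, $\eta\to0$ and $\rho\to1$, while $\kappa=1$. The right-hand side of (1) tends to $2\sqrt k$, which is less than $k-1$ for $k\ge6$. The right-hand side of (2) tends to $4k$, so (2) has the correct order on this example.

## 5 Related Work

### 5.1 Clustering Perturbed Graphs

The closest work is [5], from which we take the setting, the assumption and the form of the bound. We refer to its version of July 19, 2016, and we know of no other proof or correction of its Proposition 1. The deviation $d$ comes from Bach and Jordan [1]. When $\tilde D=D$, our Step 1 is their comparison inequality, quoted as formula (5) in [5]. Truncation is a familiar device in spectral graph theory. Here it extends that inequality to two different degree matrices, which removes the intermediate subspace and all the Loewner-order estimates.

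Huang et al. [4] study spectral bi-partitioning of perturbed data. Peng and Yoshida [6] study the effect of random edge deletions. They also point out that spectral clustering is sensitive to loosely attached nodes, and the example in Section 4.1 exploits a similar effect.

### 5.2 Perturbation of Eigenspaces

We claim no novelty for Step 2. Its conclusion is the leading-eigenspace case of [10, Theorem 2], a variant of the Davis–Kahan theorem [3], and its eigenvector identity is the usual starting point for such results. The proof in [10] uses the Weyl and Wielandt–Hoffman inequalities, and the proof of the operator-norm version by Duchi et al. [2] uses Weyl's inequality. Applying the estimate in both directions avoids these tools. The curvature lemma of Vu and Lei [9] offers another short route. We included the argument so that Section 3.2 is self-contained.

## 6 Discussions

### 6.1 Comparison with the Original Argument

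Three points in [5] need repair:

- Its formula (6) applies the triangle inequality to a squared distance.
- The passage from its formula (22) to (23) takes the trace of a $k\times k$ identity matrix and drops the factor $k$.
- Its formula (12) is quadratic in the perturbation, whereas the final statement is linear.

With these points corrected, that argument gives $d\le2\kappa(k\eta+\varepsilon^2)$. Proposition 1 implies this repaired bound as well. Indeed, $1-\rho^2\le2\eta$, so (2) gives the stronger estimate

$$
d=(1-\rho^2)d+\rho^2d\le2(k-1)\eta+\kappa\varepsilon^2 .
$$

### 6.2 Inexact Relaxations

The normalized cut relaxation of Shi and Malik [7] is not exact in general. For arbitrary $k$-partitions, let $\Pi$ and $\tilde\Pi$ project onto the ranges of $D^{1/2}\mathcal V$ and $\tilde D^{1/2}\tilde{\mathcal V}$. Step 1 then applies to $\Pi,\tilde\Pi$, and Step 2 applies to $P,\tilde P$. By the triangle inequality for the Frobenius norm, (2) and (3) hold without the free-approximation assumption once $\varepsilon$ is replaced by

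$$
\varepsilon+\frac{\|\Pi-P\|_F+\|\tilde\Pi-\tilde P\|_F}{\sqrt2}.
$$

## 7 Conclusion

Under the free-approximation assumption, the deviation bound of [5] holds for all instances with $k$ clusters and degree ratio $\kappa$ exactly when $k\le\kappa+1$. Replacing its leading factor by $\max\{\kappa,k-1\}$ makes it valid for every $k$, and no smaller factor works when $k>\kappa+1$. The corrected bound follows from one truncation and one eigenvector identity.
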